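# Adaptive Sensing from a Fixed Collection of Sensing Vectors: Storage Versus Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor with stored sensing vectors can choose which one to load next, but it cannot create new ones. We determine what adaptivity achieves under this constraint. Let a fixed collection contain $RN$ vectors of dimension $N$, and let $k\le N^{1/3}$. For $3\le R\le N^{1/\log\log N}$, noise-robust recovery to within a constant of the best $k$-term error takes
$$\Theta\!\left(\frac{k\log N}{\log(R\log N)}\right)$$
measurements with the best collection. Thus $3N$ stored vectors beat every non-adaptive method by a factor of order $\log\log N$, and no collection of linear size does better. We also prove a lower bound for arbitrary collections with exact measurements. For $k=1$ and linear storage it is $\Omega(\sqrt{\log N/\log\log N})$, exponentially more than unconstrained adaptive sensing needs.

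## I. Introduction

Compressed Sensing (CS) recovers a signal of dimension $N$, up to a constant times its best $k$-term error, from $O(k\log(N/k))$ random measurements [1]. Without adaptivity this number is optimal [2], [3]. With adaptivity the dependence on $N$ can be reduced exponentially, provided the device can realize any sensing vector on request. Many devices offer only a fixed repertoire.

Schütze, Barth and Martinetz built the hierarchical algorithm $K$-AHS around such a repertoire [4]. It selects among the $2N-1$ precomputed vectors of a sensing tree, and they identify this pre-caching as an advantage over other adaptive methods. Its sampling complexity, however, has the same order as that of CS, and its guarantee excludes signals whose coefficients cancel. This raises two questions. Can a stored collection of linear size beat CS on all signals? How much does a larger collection help?

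Indyk, Price and Woodruff achieved $O(k\log\log(N/k))$ measurements with unconstrained sensing vectors [5], and Nakos et al. improved the dependence on the accuracy [6]. Price and Woodruff proved that $\Omega(\log\log N)$ measurements are necessary [7]. Kamath and Price studied a limited number of adaptive rounds [8]. These results place no limit on the number of different vectors that a scheme may request.

Hassanieh et al. proved that adaptive sampling from the Fourier basis needs $\Omega(k\log(N/k)/\log\log N)$ measurements [9]. Their argument is specific to that basis. The corresponding upper bounds, such as [10], [11], do not go below the order of CS.

Davenport et al. formulated constrained adaptive sensing for a finite set of allowed vectors [12]. They bounded the estimation error under Gaussian noise for Fourier and restricted isometry ensembles. They did not optimize over all collections of a given size.

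### A. Contribution and Structure of this Article

Section II constructs, for every $R\ge3$, a collection of at most $RN$ vectors from which $O(k\log N/\log(R\log N)+k\log\log N)$ measurements suffice for robust recovery (Theorem 1). At linear size, the gain comes from vectors with geometrically graded entries.

Section III shows that the first term is necessary for every collection (Theorem 2). It then treats exact measurements, where nearly dependent stored vectors can be combined into vectors that were never stored. Theorem 3 bounds what such combinations achieve, although not tightly. Section IV applies the theorems to particular collections.

## II. The Sensing Algorithm

### A. Prerequisite

We identify the signal with its coefficient vector $x\in\mathbb R^N$ in the sparse domain. Vector norms are Euclidean, $e_i$ is a standard basis vector, and $\sigma_k(x)$ is the distance from $x$ to the $k$-sparse vectors. Logarithms have base 2. Throughout,
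$$N=2^n\text{ is sufficiently large},\qquad 1\le k\le N^{1/3},\qquad 1\le R\le N .$$
We write $a\lesssim b$ for $a=O(b)$.

A *collection of redundancy $R$* consists of $D\le RN$ fixed vectors $\varphi_u\in\mathbb R^N$ with $\|\varphi_u\|\le1$. Measuring vector $u$ returns
$$y_u=\langle\varphi_u,x\rangle+\eta_u ,$$
where $\eta\in\mathbb R^D$ is a fixed error vector. A *scheme* is a measurable randomized procedure that adaptively measures at most $M$ of these vectors and outputs $\hat x$. For $C\ge1$, it is *$C$-robust* if, for every $x$ and $\eta$,
$$\Pr\big[\|\hat x-x\|\le C(\sigma_k(x)+\|\eta\|)\big]\ge 2/3 .\tag{1}$$
It is *$C$-stable* if (1) holds for every $x$ when $\eta=0$. Both $x$ and $\eta$ may depend on the collection. The probability is only over the coins of the scheme.

### B. Sensing Trees and Stored Vectors

Put $K=5000k$ and $d=\lceil\sqrt N\rceil$. For every *seed* $s\in[d]$ and every $j\in[N]$, draw a *bucket* $h_s(j)\in[K]$ and an $n$-bit address, all independently and uniformly. The *cell* $h_s^v(j)$ at depth $v$ consists of the bucket and the first $v$ address bits. For each seed, the cells form a tree.

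For $0\le v\le n/10$ we have $K2^v=O(N^{13/30})$. Chernoff's inequality and a union bound give, with probability $1-o(1)$, for all these $v$ and all $i\ne j$,
$$\Pr_s[h_s^v(i)=h_s^v(j)]\le\frac{2}{K2^v},\qquad \text{each cell at depth $v$ has at most }\frac{2N}{K2^v}\text{ indices.}\tag{2}$$
These tables, and two more introduced below, are fixed once so that all the stated properties hold.

A *test of depth $v$* consists of nonnegative *patterns* $p_\omega\in\mathbb R^N$, indexed by a set $\Omega$ with $|\Omega|\le N/6$, and a distribution $\mu_i$ on $\Omega$ for each $i\in[N]$. With $\operatorname{avg}$ denoting the uniform average over $\Omega$, we require:

- **(T1)** $\|p_\omega\|^2\le9$ and $\|p_\omega\|_\infty^2\le N^{-1/2}$.
- **(T2)** $\operatorname{avg}p_\omega(j)^2\le4/N$, and $\operatorname{avg}p_\omega(j)^2\,\mathbf 1[p_\omega(i)>0]\le2^{-v}/(kN)$ for $i\ne j$.
- **(T3)** $\mu_i(\omega)\le Np_\omega(i)^2/|\Omega|$.

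The distribution $\mu_i$ describes the patterns requested while following coefficient $i$. By (T3), a pattern is requested often only if it weights $i$ heavily.

For each pattern we store $\lfloor2^vN/(3|\Omega|)\rfloor$ copies of $p_\omega/3$, each with its own entrywise signs. The test thus occupies between $2^vN/6$ and $2^vN/3$ vectors. To *read* $\omega$, we measure a uniformly chosen copy $u$ and return $Y_\omega=3|y_u|$. The *deviation* of this reading at $i$ is $Y_\omega/p_\omega(i)-|x_i|$.

**Lemma 1.** The signs can be chosen such that, for all $x,\eta$ and all sets $S$ of $k$ indices,
$$\sum_{i\in S}\mathbb E_{\omega\sim\mu_i}\left[\mathbf 1[\operatorname{supp}p_\omega\cap S=\{i\}]\Big(\frac{Y_\omega}{p_\omega(i)}-|x_i|\Big)^2\right]\lesssim2^{-v}\mathcal E,\tag{3}$$
where $\mathcal E=\|x_{S^c}\|^2+\|\eta\|^2$ and the expectation includes the choice of copy. If $v=0$, the matrix of all stored copies also has operator norm at most 4.

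*Proof.* Choose all signs independently and uniformly. We use the tail bound of Bandeira and van Handel [13, Sec. 3.4], applied to the symmetric dilation. Suppose a randomly signed $m_1\times m_2$ matrix has rows and columns of norm at most 1 and entries of magnitude at most $\sigma_*$. Then its operator norm exceeds 4 with probability at most $(m_1+m_2)e^{-c/\sigma_*^2}$, where $c>0$ is absolute.

Let $A_S$ consist of the copies whose support meets $S$, restricted to the columns outside $S$. By (T1) and (T2), its rows and columns have norm at most 1, and $\sigma_*^2\le N^{-1/2}$. For $v=0$ the same holds for the full matrix. There are at most $N^k=e^{o(\sqrt N)}$ sets $S$, so some choice of signs gives all these matrices norm at most 4.

If a copy $u$ of $p_\omega$ meets $S$ only in $i$, its deviation has magnitude at most $3|\nu_u|/p_\omega(i)$, where $\nu_u=(A_Sx_{S^c})_u+\eta_u$. Each copy is counted for at most one $i$. By (T3), the left side of (3) is therefore at most $54\cdot2^{-v}\sum_u\nu_u^2\lesssim2^{-v}\mathcal E$, with the sum over the rows of $A_S$. ∎

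Most of our tests are *flat*. Given label functions $\lambda_{s,a}:[N]\to[1,2]$, with $a$ ranging over a set of size $N^{o(1)}$, put
$$p_{s,b,a}(j)=\sqrt{K2^v/N}\;\mathbf 1[h_s^v(j)=b]\,\lambda_{s,a}(j).\tag{4}$$
Under $\mu_i$, the pair $(s,a)$ is uniform and $b=h_s^v(i)$. Then (T3) is immediate, and (T1) and (T2) follow from (2). The flat test with the single label 1 is called *plain*. The *value* of a bucket is its plain reading at depth 0, multiplied by $\sqrt{N/K}$.

### C. Locating a Coefficient

Sensing proceeds in rounds. The coins of a round specify a uniform seed $s$, one copy of every pattern, and the offset tables used below.

**Lemma 2.** Let $R\ge3$. There are tests occupying at most $(R-2)N$ vectors, including the plain test of depth 0, and a procedure LOCATE that maps a bucket to an index with $O(n/\log(Rn)+\log n)$ measurements, such that the following holds.

For all $x,\eta,S$ as in Lemma 1, there are nonnegative functions $Z_i$ of the coins with $\sum_{i\in S}\mathbb EZ_i\lesssim\mathcal E$. If $i$ is the only element of $S$ in its bucket and $x_i^2>Z_i$, then this bucket has value at least $|x_i|/2$, and LOCATE maps it to $i$.

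*Proof.* The *ideal readings* for $i$ are those LOCATE would make if all its earlier decisions about $i$ were correct. Their patterns depend only on $i$ and the coins. We set $Z_i=0$ if $i$ shares its bucket with another element of $S$. Undefined ratios and ties are resolved arbitrarily.

*Case 1: $R\ge n^{40}$.* We use the ratio search of [5], stopped at depth $v_*=\lfloor(\log R)/10\rfloor$.

Suppose the cell of $i$ at depth $v$ is known, and put $w=\lfloor v/4\rfloor+1$. To learn a $w$-bit integer $\psi(i)$, read this cell with the labels $1$ and $1+2^{-w}\psi$. If both deviations have magnitude below $2^{-w}|x_i|/10$, the ratio of the readings is within $2^{-w}/2$ of $1+2^{-w}\psi(i)$, and it determines $\psi(i)$. Add $100\cdot4^w$ times the two squared ideal deviations to $Z_i$. By (3), this adds $O(2^{-v/2}\mathcal E)$ to $\sum_i\mathbb EZ_i$.

Starting at depth 0, use these steps to learn address bits until depth $v_*$ is reached. This takes $O(\log n)$ steps. Then stay at depth $v_*$ and learn the $n$ bits of $i$ in $O(n/\log R)$ steps. In total,
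$$\sum_i\mathbb EZ_i\lesssim\Big(\sum_{v\ge0}2^{-v/2}+n2^{-v_*/2}\Big)\mathcal E\lesssim\mathcal E .$$
The first step also gives the claim on the bucket value. There are at most $4n$ tests, occupying at most $4nR^{1/10}N/3\le(R-2)N$ vectors.

*Case 2: $R<n^{40}$.* It suffices to make $O(n/\log n)$ measurements from three tests of depth 0. Put
$$\Delta=\lfloor n^{1/6}\rfloor,\qquad G=\prod_{c=1}^{\Delta}\mathbb Z_{4^c},\qquad \ell=\Delta^2\Big\lceil\frac{12n}{\Delta^2\log\Delta}\Big\rceil=O(n/\log n).$$
Draw fixed tables $f:[N]\to G$ and $g:[N]\to[\Delta]^\ell$ uniformly. Two words $g(i),g(j)$ agree in at least $\ell/2$ positions with probability at most $2^\ell\Delta^{-\ell/2}\le N^{-3}$. So, with probability $1-o(1)$, the code $g$ has distance greater than $\ell/2$.

Divide $[\ell]$ into blocks of $\Delta^2$ positions. The coins contain an independent uniform *offset table* $o_\tau:[\Delta]\to G$ for each position $\tau$. LOCATE first makes the plain reading of its bucket $b$. For each block $B$ it then sets
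$$H(j)=f(j)+\sum_{\tau\in B}o_\tau(g_\tau(j)),$$
with components $H_c(j)\in\mathbb Z_{4^c}$, and performs two steps.

1. *Learn $H(i)$.* Fix a binary code for $G$ of length $O(\Delta^2)$ and relative distance at least $1/4$. For each code position, read the flat pattern whose label at $j$ is 1 or 2 according to that bit of the codeword of $H(j)$. Decode to the nearest codeword.

2. *Learn $g_\tau(i)$ for each $\tau\in B$.* Read the *graded pattern*
$$p(j)=\sqrt{K/N}\;\mathbf 1[h_s(j)=b]\sum_{c=1}^{\Delta}2^c\,\mathbf 1[g_\tau(j)=c,\ H_c(j)=H_c(i)].\tag{5}$$

In both steps, a symbol is obtained by dividing by the plain reading and rounding the logarithm of the ratio. This is correct if both deviations have magnitude at most $|x_i|/10$, since $11/9<\sqrt2$. Finally, LOCATE decodes the code $g$. It makes $O(\ell)$ measurements.

A block has $|G|^{\Delta^3}=2^{\Delta^4(\Delta+1)}=N^{o(1)}$ choices of offset tables. Hence the patterns of step 1, over all blocks, tables and code positions, form one flat test.

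We now show that the graded patterns also form a test. Put
$$H^\tau(j)=H(j)-o_\tau(g_\tau(j)),\qquad z_c=H_c(i)-o_\tau(c)_c .$$
When $g_\tau(j)=c$, the last condition in (5) is $H_c^\tau(j)=z_c$. The pattern therefore depends only on
$$\omega=\big(s,b,\tau,(o_{\tau'})_{\tau'\in B\setminus\{\tau\}},z\big),\qquad z\in G .$$
Let $\Omega$ consist of all such tuples, so $|\Omega|\le N^{5/6+o(1)}$. Let $\mu_i$ be the law of the ideal tuple at a uniform position $\tau$.

Fix $\tau$ and write $c_0=g_\tau(i)$. The ideal tuple has $b=h_s(i)$ and $z_{c_0}=H_{c_0}^\tau(i)$. Its other components $z_c$ are independent and uniform, because of the offsets $o_\tau(c)_c$. Given $\tau$, it is thus uniform on all tuples with $p_\omega(i)>0$. These form a fraction $1/(K4^{c_0})$, and on them
$$\mu_i(\omega)=K4^{c_0}/|\Omega|=Np_\omega(i)^2/|\Omega| .$$
This proves (T3).

For each seed, the average of $p_\omega(j)^2$ is exactly $1/N$, so (2) gives (T2). For fixed $\omega$, over the draw of $h,f,g$, the quantity $\|p_\omega\|^2$ has mean 1 and is a sum of independent terms bounded by $K4^\Delta/N\le N^{-1/2}$. Chernoff's inequality gives (T1) for all $\omega$ with probability $1-o(1)$.

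For each of the three tests, average the squared deviations over the ideal readings for $i$. Let $Z_i$ be 6400 times the sum of these averages. Lemma 1 gives $\sum_i\mathbb EZ_i\lesssim\mathcal E$.

Suppose $x_i^2>Z_i$. The plain deviation is then below $|x_i|/80$ in magnitude. In each other test, fewer than a fraction $1/64$ of the ideal deviations exceed $|x_i|/10$. Step 1 can fail only in blocks where at least $1/8$ of its deviations do so, hence in fewer than $1/8$ of the blocks. The fraction of wrong symbols of $g(i)$ is below $1/8+1/64<1/4$, and LOCATE returns $i$. ∎

### D. Sensing Procedure and Signal Reconstruction

The collection consists of the vectors of Lemma 2, the standard basis, and the orthonormal Hadamard basis. Its size is at most $RN$. Algorithm 1 keeps the largest buckets and measures the located coefficients directly, as in [4]. Hashing with error-correcting codes and geometrically decreasing budgets follows [14].

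**Algorithm 1.**

1. Set $F=\emptyset$ and $\rho=\lceil2\log n\rceil$.
2. For $r=0,\dots,\rho-1$, with fresh coins:
   - Obtain the values of all $K$ buckets.
   - Among the buckets disjoint from $F$, select the $m_r=\lfloor2k2^{-r}\rfloor$ with the largest values.
   - Run LOCATE on each of them and add the results to $F$.
3. Measure $e_j$ for all $j\in F$. Let $\tilde x$ hold these results and vanish elsewhere.
4. Put $k'=\lfloor k/n^4\rfloor$. If $k'=0$, output $\tilde x$. Otherwise measure $m=C_0k'n^4$ independent uniform Hadamard vectors, where $C_0$ is a large absolute constant. Subtract the contribution of $\tilde x$, find a best $k'$-sparse least-squares fit $z$, and output $\tilde x+z$.

### E. Sampling Complexity

**Theorem 1.** There is an absolute constant $C$ such that, for every $R\ge3$, Algorithm 1 is $C$-robust and uses
$$M\lesssim\frac{k\log N}{\log(R\log N)}+k\log\log N$$
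measurements from a fixed collection of redundancy $R$.

*Proof.* Since $\sum_rm_r\le4k$, we have $|F|\le4k$, and Lemma 2 gives the bound on $M$.

Let $S$ index the $k$ largest coefficients, so that $\mathcal E=\sigma_k(x)^2+\|\eta\|^2$. Initially all elements of $S$ are *pending*. A pending index is *isolated* in a round if its bucket contains no other element of $S\cup F$. It stops being pending when it is isolated or enters $F$. It is *lost* if it is isolated but does not enter $F$ in that round.

Let $S_r$ be the pending set before round $r$, and let $\Lambda_r$ be the sum of $x_i^2$ over the indices lost before that round. By (2), given the past, a pending index fails to be isolated with probability at most $10k/K=1/500$. Thus $\Pr[i\in S_r]\le500^{-r}$. Let $\mathcal G_r$ be the event that $|S_t|\le k4^{-t}$ for all $t\le r$. Markov's inequality gives
$$\Pr[\mathcal G_\rho]\ge1-\sum_{t\ge1}125^{-t}>0.99 .$$

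At the start of round $r$, let $w$ be $x$ with its entries in $S_r\cup F$ set to zero. Then $\|w\|^2\le\mathcal E+\Lambda_r$. If $u(b)$ is the plain copy measured for bucket $b$, put
$$\nu_b=3\sqrt{N/K}\,\big(\langle\varphi_{u(b)},w\rangle+\eta_{u(b)}\big),\qquad V=\sum_b\nu_b^2 .$$
The operator norm bound of Lemma 1 gives $\mathbb E[V\mid\text{past}]\lesssim\mathcal E+\Lambda_r$.

Suppose $\mathcal G_r$ holds and $i$ is lost in round $r$ although $x_i^2>Z_i$. By Lemma 2, its bucket has value at least $|x_i|/2$ and was not selected. Since $S_r\ne\emptyset$, we have $m_r\ge2|S_r|$ and $m_r\ge k2^{-r}$. At least $m_r/2$ selected buckets avoid $S_r\cup F$, and each of them has value $|\nu_b|\ge|x_i|/2$. Hence $x_i^2\le8V/m_r$. On $\mathcal G_r$ it follows that
$$\Lambda_{r+1}\le\Lambda_r+\sum_{i\in S_r}Z_i+8\cdot2^{-r}V .$$
The $Z_i$ are independent of the past. So the numbers $a_r=\mathcal E+\mathbb E[\Lambda_r\mathbf 1_{\mathcal G_r}]$ satisfy $a_{r+1}\le(1+O(2^{-r}))a_r$, and $a_\rho\lesssim\mathcal E$. With probability at least $0.98$, therefore,
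$$x-\tilde x=x_{S_\rho}+w',\qquad |S_\rho|\le k',\qquad \|w'\|^2\le\mathcal E+\Lambda_\rho\lesssim\mathcal E .$$
This finishes the proof if $k'=0$.

Otherwise we use the standard argument of [1]. Let $A$ consist of the sampled Hadamard rows, scaled by $\sqrt{N/m}$. By the restricted isometry theorem [15, Thm. 12.31], with probability at least $0.99$ we have $\|Aq\|\ge\|q\|/2$ for all $2k'$-sparse $q$. The scaled data of step 4 are $Ax_{S_\rho}+\nu$, where, given steps 1–3, $\mathbb E\|\nu\|^2\le2\|w'\|^2+2\|\eta\|^2$. The least-squares fit satisfies $\|A(z-x_{S_\rho})\|\le2\|\nu\|$, and so $\|z-x_{S_\rho}\|\le4\|\nu\|$. Markov's inequality gives (1). ∎

## III. Limits of Sensing Quality

### A. Necessary Number of Measurements for Robust Recovery

**Theorem 2.** Every $C$-robust scheme on any collection of redundancy $R$ satisfies
$$M\gtrsim\frac{k\log N}{\log(CR\log N)} .$$

*Proof.* Take $k$ disjoint blocks of $\lfloor N/k\rfloor$ coordinates. Let $x$ have one entry $\pm1$ in each block, with independent uniform positions and signs. Then $\mathbb E\sum_u\langle\varphi_u,x\rangle^2\le2Rk$, so this sum is at most $20Rk$ with probability at least $0.9$.

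Put $\epsilon=1/(20C\sqrt R)$. Choose $\eta$ so that every measurement is rounded toward zero to the grid
$$\{0\}\cup\{\pm\epsilon\sqrt{k/N}\,(1+\epsilon)^j:\ j=0,1,\dots\}.$$
Since $|\langle\varphi_u,x\rangle|\le\sqrt k$, only $q=O(\epsilon^{-1}\log(N/\epsilon))$ values occur. Moreover, $\eta_u^2\le\epsilon^2(k/N+\langle\varphi_u,x\rangle^2)$. On the event above, $C^2\|\eta\|^2\le21k/400<k/16$.

With probability at least $0.6$, the output rounded to integers thus differs from $x$ in at most $k/4$ coordinates, and agrees with it on at least $3k/4$ blocks. A fixed output has this property with probability at most $2^k(N/k)^{-3k/4}\le2^kN^{-k/2}$. For fixed coins there are at most $q^M$ outputs. Hence $0.6\le q^M2^kN^{-k/2}$, and $\log q\lesssim\log(CRn)$. ∎

### B. Normalizing a Collection

With exact measurements, rounding is unavailable, and all uncertainty must come from the signal. It must also affect linear combinations of stored vectors, however badly conditioned they are.

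We first normalize all small subsets of the collection at once, using a map that is close to the identity on most coordinates. The idea comes from Forster's radial isotropic position [16], which normalizes single vectors and was applied to locally correctable codes in [17].

Let $\mathcal T$ be the family of nonempty subsets of $[D]$ with at most $M$ elements, where $M\ge1$. The symbol $\preceq$ denotes the semidefinite order.

**Lemma 3.** Let $0<\delta\le1/2$. There are a symmetric matrix $0\preceq W\preceq I$ and weights $\alpha_T\ge0$, $T\in\mathcal T$, such that the orthogonal projectors $\Pi_T$ onto $\operatorname{span}\{W\varphi_u:u\in T\}$ satisfy:

1. $\|I-W\|_F^2\le2\delta N$ and $\sum_T\alpha_T\le N$.
2. $\sum_T\alpha_T\Pi_T\preceq I$.
3. $\alpha_{\{u\}}=\delta/R$ for all $u$, and for disjoint $T,T'$ with $T\cup T'\in\mathcal T$,
$$\alpha_{T\cup T'}\ge\frac{\alpha_T\alpha_{T'}}{2M}\operatorname{tr}(\Pi_T\Pi_{T'}).$$

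*Proof.* Consider the compact convex set of families $(\alpha_T,P_T)_{T\in\mathcal T}$ with
$$\alpha_T\ge0,\qquad\sum_T|T|\alpha_T\le2\delta N,\qquad0\preceq P_T\preceq I,\qquad\operatorname{tr}P_T\le|T| .$$
With maxima taken on eigenvalues, define the continuous functions
$$F=\sum_T\alpha_TP_T,\qquad W=\max(I-F,0),\qquad X=\max(F,I)^{-1}.$$
Map the family to the set of all $(\alpha'_T,P'_T)$ of the following form. The matrix $P'_T$ is any admissible matrix that fixes $W\varphi_u$ for every $u\in T$. Singletons have weight $\delta/R$, and for $|T|\ge2$,
$$\alpha'_T=\frac1{2M}\sum_{(T_1,T_2)}\alpha_{T_1}\alpha_{T_2}\operatorname{tr}(P_{T_1}XP_{T_2}X),$$
where the sum runs over ordered partitions of $T$ into two nonempty parts.

All these terms are nonnegative. Since $FX=\min(F,I)$ and $\operatorname{tr}F\le2\delta N$,
$$\sum_T|T|\alpha'_T\le\delta N+\tfrac12\operatorname{tr}(FXFX)\le\delta N+\tfrac12\operatorname{tr}F\le2\delta N .$$
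So the map sends the set into itself. Its graph is closed. Its values are convex, and they are nonempty because $P'_T=\Pi_T$ is allowed. Kakutani's theorem [18] gives a fixed point.

At the fixed point, $I-W=\min(F,I)$ and the constraint on the weights give claim 1. The symmetric matrix $P_T$ fixes the range of $\Pi_T$, so $\Pi_T\preceq P_T$. Let $Q$ project onto the range of $W$, which is the spectral subspace where $F<1$. Then
$$\sum_T\alpha_T\Pi_T=Q\Big(\sum_T\alpha_T\Pi_T\Big)Q\preceq QFQ\preceq I .$$
Finally, $X$ is the identity on that subspace. Hence
$$\operatorname{tr}(P_TXP_{T'}X)\ge\operatorname{tr}(\Pi_TX\Pi_{T'}X)=\operatorname{tr}(\Pi_T\Pi_{T'}),$$
which gives claim 3. ∎

Put $\kappa=\delta/(8M^3R)$, and call $T$ a *cluster* if $\alpha_T\ge8M^3\kappa^{|T|}$. By claim 1,
$$\text{there are at most }N\kappa^{-t}\text{ clusters of size }t.\tag{6}$$
Singletons are clusters. By claim 3, if two disjoint clusters have $\|\Pi_T\Pi_{T'}\|>1/(2M)$ and their union lies in $\mathcal T$, then that union is a cluster. Repeated merging therefore partitions every set in $\mathcal T$ into clusters with
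$$\|\Pi_T\Pi_{T'}\|\le1/(2M)\quad\text{for distinct parts }T,T'.\tag{7}$$
We fix one such partition for every set.

### C. Signal Model

As in [9], the noise depends on the locations of the significant coefficients. Here its covariance is generated by the collection. Define the positive linear map
$$\Theta(\Sigma)=\frac1M\sum_T\alpha_T\operatorname{tr}(\Pi_T\Sigma)\,\Pi_T .$$
By claim 2, $\Theta(I)\preceq I$, and $\operatorname{tr}\Theta(\Sigma)\le\operatorname{tr}\Sigma$ for $\Sigma\succeq0$. Put
$$\Gamma_i=\sum_{l\ge0}2^{-l}\Theta^l\big(e_ie_i^{\top}+I/N\big),\qquad
\Sigma_i=\delta(\Gamma_i-e_ie_i^{\top})=\delta\big(I/N+\tfrac12\Theta(\Gamma_i)\big).\tag{8}$$
Then
$$\Gamma_i\succeq I/N,\qquad\operatorname{tr}\Gamma_i\le4,\qquad\frac1N\sum_i\Gamma_i\preceq\frac4NI .\tag{9}$$
Draw $k$ independent pairs $(i_j,\xi_j)$, with $i_j$ uniform in $[N]$ and $\xi_j\sim\mathcal N(e_{i_j},\Sigma_{i_j})$ given $i_j$. The signal is
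$$x=W(\xi_1+\dots+\xi_k).$$
It is close to the $k$-sparse vector $x^\circ=\sum_je_{i_j}$. Indeed, claim 1 and (9) give
$$\mathbb E\|x-x^\circ\|\le k(\sqrt{2\delta}+\sqrt{4\delta})\le4k\sqrt\delta .\tag{10}$$

### D. Necessary Number of Exact Measurements

**Theorem 3.** Let $L=\log N/\log(Rk\log N)$. Every $C$-stable scheme on any collection of redundancy $R$ satisfies
$$M\ge c\,\max\{\sqrt{kL},\ kL^{1/3}\},$$
where $c>0$ depends only on $C$.

*Proof.* Implicit constants may depend on $C$. Put $\lambda=\log(Rkn)$, so that $1/2\le L=n/\lambda\le n$. We may assume $1\le M\le kn$. Choose $\sqrt\delta=1/(1000(C+1)k)$. Then $\log(1/\kappa)\lesssim\lambda$.

*1) Reduction to a deterministic scheme.* By (10), with probability at least $0.99$ we have $(C+1)\|x-x^\circ\|<1/2$. If the scheme also succeeds, rounding $\hat x$ gives $x^\circ$. Fixing the coins yields a deterministic scheme that outputs at most $k$ indices, including all $i_j$ with probability at least $0.65$.

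We omit every measurement whose vector $W\varphi_u$ lies in the span of the earlier ones, since its result is already known. Let $u_1,\dots,u_m$ be the remaining measurements. Let $\mathcal P$ be their partition into clusters satisfying (7).

*2) Large clusters expose few coefficients.* Fix an integer $t\ge1$. A cluster is *large* if it has more than $t$ elements. Let $U$ be the union of the large clusters in $\mathcal P$. There are at most $M/t$ of them, and at most $2^M$ possible sequences of sizes. By (6), a nonempty $U$ belongs to a fixed family of at most $2^\ell$ sets, where
$$\ell=M+Mn/t+M\log(1/\kappa).$$

If $t<M$, put $\beta=2\ell/k+16$. Say that $U$ *exposes* $i$ if
$$\operatorname{tr}(\Pi_U\Gamma_i)>4M2^\beta/N .$$
By (9), a fixed set exposes at most a fraction $2^{-\beta}$ of all indices. The probability that some set in the family exposes more than $k/2$ of the $i_j$ is at most $2^{\ell+k-\beta k/2}<0.01$. If $t\ge M$, then $U$ is empty and exposes nothing, and we put $\beta=0$.

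Let $J$ be the set of $j$ for which the actual $U$ does not expose $i_j$. Put
$$\xi_J=\sum_{j\in J}\xi_j,\qquad\Sigma_J=\sum_{j\in J}\Sigma_{i_j},\qquad q_T=\sum_{j\in J}\operatorname{tr}(\Pi_T\Gamma_{i_j}).$$

Every Gaussian vector $g$, centered or not, satisfies $\Pr[\|g\|^2>\Lambda\,\mathbb E\|g\|^2]\le2e^{-\Lambda/8}$. Also, $\mathbb E[\xi_j\xi_j^\top\mid i_j]\preceq\Gamma_{i_j}$. Take $\Lambda=32Mn$ and apply a union bound to the at most $2^{4Mn}$ vectors $\Pi_T\xi_j$. By Cauchy–Schwarz, with probability at least $0.99$,
$$\|\Pi_T\xi_J\|^2\le k\Lambda q_T\quad\text{for all }T\in\mathcal T.\tag{11}$$
Call a run *good* if its output contains all $i_j$, if $|J|\ge k/2$, and if (11) holds. Good runs have probability at least $0.6$.

*3) A determinant bound.* Consider a good run. Within each cluster, apply Gram–Schmidt to the vectors $W\varphi_{u_l}$ in the order of measurement. This gives unit vectors $w_1,\dots,w_m$. Let $B$ have these columns. By (7), all eigenvalues of $B^\top B$ lie in $[1/2,3/2]$. In particular, $\sum_{T\in\mathcal P}\Pi_T=BB^\top\preceq2I$.

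By (8),
$$\Sigma_J\succeq\frac\delta NI+\frac{\delta}{2M}\sum_{T\in\mathcal P}\alpha_Tq_T\Pi_T .$$
For large clusters we use the first term and $q_T\le4kM2^\beta/N$. For the other clusters we use the second term and $\alpha_T\ge\kappa^t$. This gives
$$\Sigma_J\succeq\zeta\sum_{T\in\mathcal P}q_T\Pi_T,\qquad\zeta=\frac{\delta\kappa^t2^{-\beta}}{8kM}.$$
For the cluster $T$ containing $u_l$, let $\bar q_l$ be $q_T$ rounded up to a power of two. Then
$$\det(B^\top\Sigma_JB)\ge\det(B^\top B)^2\prod_{l=1}^m\frac{\zeta\bar q_l}{2}\ge\prod_{l=1}^m\frac{\zeta\bar q_l}{8}.\tag{12}$$

*4) Counting good runs.* The *type* of a good run consists of $J$, the length $m$, the partition of $[m]$ induced by $\mathcal P$, and the numbers $\bar q_l$. By (9), $1/N\le q_T\le4k$ for $T\in\mathcal P$. Hence there are at most $2^k(M+1)(2Mn)^M$ types.

Fix a type. Its set $J$ is now deterministic. Condition on the pairs $(i_j,\xi_j)$ with $j\notin J$, which leaves the law of the other pairs unchanged. On every run, whether or not it has this type, use the prescribed partition of $[m]$ to define $w_1,w_2,\dots$ as above, for up to $m$ measurements. Put $z_l=\langle w_l,\xi_J\rangle$.

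The numbers $z_1,\dots,z_l$ determine the first $l$ measurement results, and hence $w_{l+1}$. The vectors $w_l$ are linearly independent. Given $(i_j)_{j\in J}$, the vector $\xi_J$ is Gaussian with covariance $\Sigma_J$. So the conditional density of each $z_l$, given its predecessors, is the same as if $w_1,\dots,w_l$ had been fixed in advance. Multiplying these densities shows that, on runs of length $m$, the density of $z$ is at most
$$\det\big(2\pi B(z)^\top\Sigma_JB(z)\big)^{-1/2}.$$

A good run of the fixed type has three properties:

- By (11), $z$ lies in the fixed box $|z_l|\le\sqrt{k\Lambda\bar q_l}$.
- The determinant satisfies (12).
- The tuple $(i_j)_{j\in J}$ is one of at most $k^{|J|}$ tuples determined by $z$.

Each tuple has prior probability $N^{-|J|}$. Integrating over the box bounds the probability of a good run of this type by
$$(k/N)^{|J|}\Big(\frac{16k\Lambda}{\pi\zeta}\Big)^{m/2}\le N^{-k/3}\Big(\frac{6k\Lambda}{\zeta}\Big)^{M/2}.$$
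The sum over all types is at least $0.6$. Taking logarithms gives
$$kn\lesssim M(t\lambda+\beta).\tag{13}$$

*5) Choice of $t$.* For $t=M$ we have $\beta=0$, so (13) gives $kL\lesssim M^2$. For general $t$, write $\mu=M/k$. Since $\beta\lesssim1+\mu(\lambda+n/t)$, (13) gives
$$L\lesssim\mu t+\mu^2(1+L/t).$$
With $t=\lceil L^{2/3}\rceil$ this becomes $L\lesssim\mu L^{2/3}+\mu^2L^{1/3}$. Hence $\mu\gtrsim L^{1/3}$. ∎

## IV. Results for Particular Collections

In this section $C$ is a sufficiently large constant.

### A. Collections of Linear and Larger Size

For $3\le R\le N^{1/\log\log N}$, the second term of Theorem 1 is at most a constant times the first. Together with Theorem 2, the optimal number of measurements for robust recovery is
$$\Theta\!\left(\frac{k\log N}{\log(R\log N)}\right).$$
With $3N$ stored vectors this is $\Theta(k\log N/\log\log N)$. Non-adaptive schemes need $\Omega(k\log N)$ measurements, even with unlimited storage and exact data [2], [3].

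### B. Orthonormal Bases

Suppose the stored vectors are the rows of an orthogonal matrix $A$. Then $Ax+\eta=A(x+A^\top\eta)$, so a $C$-stable scheme is $(C+1)$-robust. Theorem 2 gives $\Omega(k\log N/\log\log N)$ exact measurements. In our range of $k$, this extends the Fourier bound of [9] to every real orthonormal basis.

### C. Storage Needed for the Exponential Gain

Let $k\le(\log N)^{O(1)}$. By Theorem 3, a stable scheme with $O(k\log\log N)$ measurements needs
$$N^{1+\Omega(1/(\log\log N)^3)}$$
stored vectors. By Theorem 1, $N^{1+1/\log\log N}$ suffice. In particular, no fixed collection of $N(\log N)^{O(1)}$ vectors attains the sampling complexity of [5], regardless of numerical precision.

### D. A Single Sensing Tree

With a fixed leaf order, the unweighted tree of [4] consists of multiples of the indicators of dyadic intervals. Every stable scheme on this collection needs $\Omega(N)$ measurements.

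To see this, let $b>16C^2$ be a constant power of two, and suppose $M<N/(4b)$. On the zero signal, the scheme outputs zero with probability at least $2/3$. For some dyadic interval $I$ of length $b$, it measures a proper subinterval of $I$ with probability below $1/4$. For $i\in I$, the signal $x=e_i-\mathbf 1_I/b$ gives zero at all other nodes. The scheme therefore outputs zero on $x$ with probability above $1/3$, although $C\sigma_k(x)<1/4<\|x\|$.

## V. Conclusion and Discussion

For robust recovery with $k\le N^{1/3}$, we have determined the tradeoff between stored vectors and measurements up to constant factors, from $3N$ to $N^{1+1/\log\log N}$ vectors. Throughout this range, the gain over CS is of order $\log(R\log N)$. The collections are obtained by the probabilistic method and the constants are large, so the result is asymptotic.

The collection must contain every vector that the scheme can load, over all of its coins. This is the relevant count for a device that is built once and must work for every signal. Drawing a new collection after the signal is fixed is an easier problem. For fixed coins, Algorithm 1 with $R=N^{1/\log\log N}$ can reach only $N+o(N)$ vectors, and it uses $O(k\log\log N)$ measurements.

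For exact measurements, our bounds do not match. With $k=1$ and linear storage, the optimum lies between the orders $\sqrt{\log N/\log\log N}$ and $\log N/\log\log N$. By Theorem 2, a scheme that improves on the latter order must amplify measurement errors by more than any power of $\log N$. Whether such a scheme exists remains open.
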